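# One-Way Functions Separate Approximate from Exact Bayesian Incentive Compatibility

Claude

*Autonomous unpublished manuscript*

## Abstract

An ε-BIC-to-BIC reduction turns an approximately Bayesian Incentive Compatible mechanism into an exactly BIC one with nearly the same revenue. For Lipschitz valuations over independent items, [MWX26] give a reduction that uses polynomially many samples but exponential time. We show that no polynomial-time reduction exists in their model, black-box or not, unless NP = RP.

The obstacle already appears when one seller faces one buyer and may sell any bundle. Assume one-way functions secure against polynomial-size circuits. For every small ε > 0 with polynomially many bits, we construct an efficiently samplable prior for an *additive* buyer with correlated values for $m$ items. A polynomial-time mechanism that is ε-incentive compatible on the support earns $\Omega(\log m)$ times as much as any polynomial-time exactly incentive compatible direct mechanism. The latter cannot do noticeably better than selling the grand bundle. Under the same assumption, we prove a constant-factor gap for a subadditive buyer and an inverse-polynomial gap for a submodular buyer, both over i.i.d. items.

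Finally, for Lipschitz instances given by circuits, we show that incentive error can be reduced in polynomial time, with small revenue loss, if and only if NP = RP.

## 1 Introduction

Many algorithms in multi-dimensional mechanism design produce mechanisms that are only ε-BIC: a bidder can gain up to ε by lying. The usual justification is that the error can be removed afterwards. For one buyer, a rounding argument attributed to Nisan does so at a cost of $O(\sqrt\varepsilon)$ in revenue (see [BBC21]). For $n$ bidders, replica-surrogate matching does so at a cost of $O(n\sqrt\varepsilon)$ [DW12, RW15, COVZ19].

**The Cost of Removing ε.** These transformations take time polynomial in the number of types, which is exponential in the number $m$ of items. [GW18] asked whether polynomially many *samples* suffice when items are independent, and [MWX26] proved that they do for all Lipschitz valuations. Their reduction still takes exponential time, which they attribute to long-standing barriers facing replica-surrogate matching.

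This leaves open a question that does not depend on any technique. If an efficient ε-BIC mechanism earns high revenue, and ε is extremely small, must an efficient BIC mechanism earn about as much? We show that the answer is no under standard assumptions.

**Key Conceptual Challenge.** A lower bound must handle mechanisms that bear no resemblance to the given one and that know the prior completely. In an ordinary auction it also cannot hide anything in the feasibility constraint, since every bundle can be sold. Our approach is to place a useful *hint* in the low-order bits of the buyer's values. An approximately truthful mechanism can follow the hint. An exactly truthful one cannot, however small the perturbation that carries it.

### 1.1 Main Result 1: A Separation for One Additive Buyer

With one buyer, BIC is ordinary incentive compatibility (IC). All mechanisms below are individually rational (IR).

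**Main Result 1** (Informal, see Theorem 5.1). Assume one-way functions exist. Let $\varepsilon=o(1)$ be positive with polynomially many bits, for example $\varepsilon=2^{-m}$. There is an efficiently samplable, correlated prior for one additive buyer and $m$ items such that:

- selling the grand bundle earns $1-o(1)$;
- every efficient IC mechanism earns at most $1+o(1)$;
- a deterministic polynomial-time ε-IC mechanism earns $\Omega(\log m)$.

An inefficient IC mechanism matches the last bound, so the gap is purely computational. The buyer's total value lies in a polynomially bounded range, and for such priors a logarithmic gap is the largest possible.

The difficulty is not specific to zero error. Running the ε-IC mechanism with probability $\varepsilon'/\varepsilon$ gives an $\varepsilon'$-IC mechanism. Up to a constant factor, no efficient $\varepsilon'$-IC mechanism beats the better of this and the grand bundle.

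### 1.2 Main Result 2: Independent Items

The next result lies inside the model of [GW18, MWX26]. Each item carries an independent uniform bit, and the value of a bundle depends only on the bits of its own items.

**Main Result 2** (Informal, see Theorem 6.1). Assume one-way functions exist, and let ε be as above. There are single-buyer instances over i.i.d. items in which every efficient IC mechanism falls short of a polynomial-time ε-IC mechanism:

- by an $\Omega(1/m^2)$ fraction of the revenue, for a submodular buyer who can be sold any bundle;
- by a constant fraction, for a subadditive buyer who can be sold any bundle;
- by a $1-o(1)$ fraction, for a Lipschitz buyer and a restricted set of bundles.

In each of these settings, and in that of Main Result 1, it follows that no reduction running in time polynomial in the instance and $1/\varepsilon$ has revenue loss $\mathrm{poly}(n,m)\cdot\varepsilon^{\Omega(1)}$.

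### 1.3 Main Result 3: A Characterization

For general Lipschitz valuations we identify the exact complexity assumption.

**Main Result 3** (Informal, see Theorems 7.1 and 7.2). Suppose types are bit strings and the instance is given by circuits. If NP = RP, a polynomial-time reduction makes the incentive error exponentially small at a loss of $O(n\sqrt\varepsilon)$, and if P = NP it makes the error zero. If NP ≠ RP, no polynomial-time reduction can even divide the error by four while losing at most $1/4$. A black-box reduction that does so with an unknown outcome space needs $\Omega(\varepsilon2^m)$ queries, unconditionally.

**Remark: Scope.** As in [COVZ19, MWX26], incentive constraints range over the type space. In our hard instances this is the support of the prior. The lower bounds concern direct mechanisms. They therefore also cover protocols whose equilibrium strategies can be computed efficiently from the valuation, but not protocols that leave a hard computation to the buyer. They say nothing about valuations that are *both* additive and independent across items.

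### 1.4 Related Work

**Black-box reductions.** Reductions to BIC mechanisms begin with [HL10], and [HKM11] introduce replica-surrogate matching. Exact incentive compatibility from samples is achieved in [DHKN17, COVZ19, MWX26].

On the negative side, [CIL12] rule out worst-case welfare reductions, and [PS14] use cryptography to extend this to reductions that see the feasibility constraint. [GLT20] prove an exponential query bound for expected welfare with one additive buyer and a hidden constraint. [BHL26] treat dominant-strategy reductions for single-parameter agents. All of these concern welfare and start from an arbitrary algorithm. Our starting mechanism is almost truthful, and our first two results bound every efficient mechanism for a fixed instance.

**Computational separations.** The closest earlier separations concern worst-case approximation under dominant strategies. [Dob09] separates an FPTAS from deterministic truthful mechanisms. [BDR23] separate algorithms from mechanisms in a single-crossing domain, using TFNP-hardness. The submodular lower bounds of [DV11] hold for approximately truthful mechanisms as well, so they do not distinguish the two notions. We know of no earlier computational separation between ε-IC and IC for the expected revenue of randomized mechanisms.

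**Borrowed ideas.** Arranging types on geometrically growing, equal-revenue scales, with nearly disjoint desired sets, comes from lower bounds for simple menus and for learning [HN13, BCKW15, DHN14]. Lemma 4.1 is a form of cyclic monotonicity [Roc87]. The positive half of Main Result 3 combines replicas [HKM11], discounted payments [DW12], and VCG over a fixed range [NR07].

### 1.5 Roadmap

Section 2 defines the model, Section 3 explains the ideas, and Section 4 collects tools. Sections 5, 6 and 7 give the constructions and formal statements. Their analyses appear in Sections A, B and C.

## 2 Preliminaries

**Mechanism design model.** Bidder $k\in[n]$ has a type $t_k$ in a finite set $\mathcal T_k$, drawn independently from $D_k$. She has value $v_k(t_k,o)\ge0$ for outcome $o$ and quasi-linear utility. Outcome spaces are *downward-closed*: any bidder's share can be replaced by a null outcome $\perp$, worth zero, without affecting the others.

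A mechanism $\mathcal M=(\mathcal A,p)$ maps reports to a random outcome and payments. Let $u_k(t,t')$ be the expected utility of type $t$ when she reports $t'$ and the others are truthful. The mechanism is *IR* if $u_k(t,t)\ge0$ for all $k$ and $t\in\mathcal T_k$. It is *ε-BIC* if $u_k(t,t)\ge u_k(t,t')-\varepsilon$ for all $k$ and $t,t'\in\mathcal T_k$. BIC means 0-BIC. For one buyer we drop $k$ and write ε-IC and IC. Expected revenue is denoted $\mathrm{Rev}(\mathcal M)$.

**Valuations.** An *additive* buyer's type is her vector of item values. Following [RW15], a valuation is *over independent items* if $t=(t_1,\dots,t_m)$ has independent coordinates and $v(t,S)$ depends only on $(t_j)_{j\in S}$.

The model of [GW18, MWX26] requires independent coordinates and a valuation that is Lipschitz in each coordinate. Every $[0,1]$-valued valuation on $\{0,1\}^m$ is 1-Lipschitz, and multilinear interpolation extends it to a 1-Lipschitz function on $[0,1]^m$.

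### 2.1 Problem Statement

Hard instances are indexed by a security parameter $\lambda$, and $o(1)$ refers to $\lambda\to\infty$.

**Definition 2.1.** A family of mechanisms is *efficient* if its allocation can be sampled by a randomized algorithm with polynomial advice in time polynomial in $\lambda$, in expectation over $t\sim D$ and the algorithm's coins. Expected payments must be finite but need not be computable.

This allows arbitrary preprocessing of the prior. It also allows Bernoulli factories, and exponential time on exponentially rare types. We use efficiency only through *truncation*: by Markov's inequality, for every $c$ some polynomial-size randomized circuit agrees with the allocation except with probability $\lambda^{-c}$ over $t\sim D$.

A *reduction* receives an instance, an IR and ε-BIC mechanism $\mathcal M'$, and the reports. It implements a new IR mechanism $\mathcal M$, and its *loss* is $\mathrm{Rev}(\mathcal M')-\mathrm{Rev}(\mathcal M)$. It may read the code of $\mathcal M'$ unless we call it black-box.

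## 3 Technical Background, Challenges, and Overview

### 3.1 Background

For one buyer, the standard reduction discounts the prices in $\mathcal M'$ and gives the buyer her favorite option. Finding that option is a search over exponentially many reports. One might avoid the search by giving nearly identical types the same outcome. But this requires each of them to find that common outcome, starting from her own report.

### 3.2 Key Technical Barriers

Suppose a valuation has two equally profitable bundles, $X$ and $Y$, both hard to find. Split it into two types. The first has slightly *lower* values on $X$, and the second has slightly lower values on $Y$. Each type now points to one of the bundles, and selling that bundle is ε-IC.

Each type, however, prefers what the other receives. An IC mechanism must give the first type at least as much of $Y$ as of $X$, on average over the pair. If it cannot find $Y$, it gains nothing from knowing $X$.

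The remaining barrier is that the seller need not find $Y$. She can hand over every item that the buyer likes. We must make this expensive using only the incentives of other types.

### 3.3 Overview: Key Ideas

Our additive buyer likes three equally large collections of blocks of items.

- *Marked* blocks play the role of $X$. They are identified by slightly lower values.
- *Twin* blocks play the role of $Y$.
- *Decoy* blocks are exactly the blocks liked by some type with twice the total value.

Each block encodes a cryptographic commitment to its level, so twins and decoys look alike.

Selling only the marked blocks tempts no richer type. This lets an ε-IC mechanism collect a constant fraction of the surplus at every scale. An IC mechanism must allocate twins at least as often as marked blocks, and an efficient one must allocate decoys as often as twins. Any sale is therefore as tempting to the next richer type as a sale of the grand bundle. The problem becomes one-dimensional, and an equal-revenue distribution over scales bounds the revenue.

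For independent items, the mechanism sees all the random bits behind the type, so we cannot hide commitment randomness. We instead use a hash function for which a second preimage of a uniform input is hard to find.

## 4 Additional Technical Preliminaries

**Lemma 4.1** (Rotation). *Let $(t,\bar t)$ be random types with the same marginal distribution. Every single-buyer $\varepsilon'$-IC mechanism satisfies*
$$\mathbb E\big[v(\bar t,\mathcal A(t))-v(t,\mathcal A(t))\big]\le\varepsilon'.$$

*Proof.* Type $\bar t$ can report $t$, so $u(\bar t,\bar t)\ge u(t,t)+\mathbb E_{\mathcal A}[v(\bar t,\mathcal A(t))-v(t,\mathcal A(t))]-\varepsilon'$. Take expectations and use $\mathbb E\,u(\bar t,\bar t)=\mathbb E\,u(t,t)$. ∎

Throughout, one-way functions are secure against polynomial-size circuits. A quantity is *negligible* if it is $\lambda^{-\omega(1)}$.

**Fact 4.2** ([HILL99]). *If one-way functions exist, there is a polynomial-time map $\mathsf G:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$ whose output on a uniform seed no polynomial-size circuit distinguishes from uniform with non-negligible advantage.*

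By a hybrid argument, the same holds for polynomially many independent outputs.

**Fact 4.3** ([Rom90]; see [HHRVW10]). *If one-way functions exist, there is a polynomial-time family of length-decreasing functions $h_z$, indexed by uniform strings $z$, with the following property. A polynomial-size adversary that chooses $x$ and then receives $z$ finds $x'\ne x$ with $h_z(x')=h_z(x)$ with only negligible probability.*

**Corollary 4.4.** *If one-way functions exist, there are $N=\mathrm{poly}(\lambda)$ and a polynomial-time function $F$ on $\{0,1\}^N$, taking at most $2^{N-\lambda}$ values, with the following property. Given a uniform $x$, a polynomial-size circuit finds $y\ne x$ with $F(y)=F(x)$ with only negligible probability.*

*Proof.* Apply $(z,x)\mapsto(z,h_z(x))$ to $\lambda$ separate inputs. This shortens the input by at least $\lambda$ bits. A second preimage differs from the original in some copy. Planting a challenge from Fact 4.3 in a random copy loses a factor of at most $\lambda$ in success probability. ∎

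## 5 One Additive Buyer: A Logarithmic Separation

### 5.1 The Instance

Fix an integer $1\le B\le\log_3\lambda$ and $\varepsilon\in(0,1/12]$. For each *level* $\ell\in[B]$, put
$$H_\ell=2^{\ell-1},\qquad L_\ell=3^{B-\ell+1}.$$

**Commitments.** We use the scheme of [Nao91]. Fix $\rho_1,\dots,\rho_{B+1}\in\{0,1\}^{3\lambda}$ such that the sets
$$C_a=\{\mathsf G(r)\oplus\rho_a: r\in\{0,1\}^\lambda\}$$
are pairwise disjoint. Random strings fail for a given pair with probability at most $2^{2\lambda}/2^{3\lambda}$, so such a choice exists for large $\lambda$. These strings are public.

**Items.** Let $q$ be the power of two in $[36\lambda,72\lambda)$. There are $3^B$ *shelves*, each a copy of $\mathbb F_q^2$, so $m=3^Bq^2$.

Read $c\in\{0,1\}^{3\lambda}$ as the coefficient vector of a polynomial over $\mathbb F_q$. The *block* of $c$ on a shelf is the graph of that polynomial. Each block has $q$ items. Blocks of distinct strings on the same shelf share fewer than $3\lambda\le q/12$ items.

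**Seeds.** There are $3^B$ *positions*. Position 1 has label $B+1$, and the positions in $(L_\ell/3,L_\ell]$ have label $\ell$. A *seed* consists of:

- a uniform bijection $\sigma$ from positions to shelves;
- for each position $j$ with label $a$, a string $c_j=\mathsf G(r_j)\oplus\rho_a$, where the $r_j$ are independent and uniform.

Let $E_j$ be the block of $c_j$ on shelf $\sigma(j)$.

**Types.** A seed defines one type $t_\ell$ for each level $\ell$, as follows.

| Role | Positions $j$ | Label | Value of $E_j$ |
|---|---|---|---|
| Decoy | $j\le L_\ell/3$ | $>\ell$ | $H_\ell/L_\ell$ |
| Marked | $L_\ell/3<j\le 2L_\ell/3$ | $\ell$ | $(H_\ell-3\varepsilon)/L_\ell$ |
| Twin | $2L_\ell/3<j\le L_\ell$ | $\ell$ | $H_\ell/L_\ell$ |

The value of a block is spread evenly over its items. All other items are worth zero. Item values lie in $[0,1]$, and the total value is $H_\ell-\varepsilon$. The decoys of $t_\ell$ are precisely the blocks liked by $t_{\ell+1}$.

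The prior $D$ draws a seed and an independent level with $\Pr[\text{level}\ge\ell]=1/H_\ell$. It outputs the value vector of that level. This vector reveals the level and the marked blocks, but does not list the positions.

### 5.2 The Approximately Truthful Mechanism

> **Mechanism $\mathcal M'$.** On a report of level $\ell$, sell the marked blocks at price $H_\ell/4$.

### 5.3 Main Result

**Theorem 5.1.** *Assume one-way functions exist. Let $1\le B\le\log_3\lambda$, and let $\varepsilon\in(0,1/12]$ have $\mathrm{poly}(\lambda)$ bits. For the efficiently samplable prior $D$ above, on $m=\Theta(3^B\lambda^2)$ items:*

1. *$\mathcal M'$ is deterministic, polynomial-time, IR and ε-IC, and earns $(B+1)/8$.*
2. *Some IR and IC mechanism also earns $(B+1)/8$.*
3. *For $0\le\varepsilon'\le\varepsilon$, every efficient, IR and $\varepsilon'$-IC mechanism earns at most*
$$1+\frac{B\varepsilon'}{3\varepsilon}+8\varepsilon+o(1).$$

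Every type accepts the grand bundle at price $1-\varepsilon$. Taking $B=\lfloor\log_3\lambda\rfloor$ gives Main Result 1. Taking $B=15$ gives revenue 2 against $1+o(1)$, with total values bounded by a constant.

The order of the gap is optimal for this range of values. If the total value $V$ lies in $[1/2,2^{B-1}]$, then
$$\mathbb E V\le\sum_{j=-1}^{B-1}2^{j+1}\Pr[V\ge2^j].$$
So some grand-bundle price earns at least $\mathbb EV/(2B+2)$, while no IR mechanism earns more than $\mathbb EV$.

## 6 Independent Items: Submodular and Subadditive Buyers

### 6.1 The Instances

Take $F$ and $N$ from Corollary 4.4. There are $m=3N+1$ items: item 0, a *core* of $N$ items, and *pointers* $(j,b)$ for $j\in[N]$ and $b\in\{0,1\}$. Each item carries an independent uniform bit.

Let $x\in\{0,1\}^N$ be the bits of the core. Call the buyer *high* if the bit of item 0 is 1, and *low* otherwise. The bits of the pointers do not affect values.

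For $y\in\{0,1\}^N$, the *key* $K(y)$ consists of item 0, the core, and the pointers $(j,y_j)$. Define
$$\beta_x(S)=\begin{cases}1-\varepsilon&S=K(x),\\ 1&S=K(y)\text{ for some }y\ne x\text{ with }F(y)=F(x),\\ 0&\text{otherwise.}\end{cases}$$
Below, $s=|S\setminus\{0\}|$.

**Submodular instance.** Let $g(s)=\sum_{i=0}^{s-1}4(3N-i)$ and $\Gamma=g(3N)=\Theta(m^2)$. Set
$$v(t,S)=\begin{cases}2g(s)&0\notin S,\\ 2\Gamma+2g(s)&0\in S,\ t\text{ high},\\ 2\Gamma+g(s)+\beta_x(S)&0\in S,\ t\text{ low}.\end{cases}$$

**Subadditive instance.** Let $\chi(S)=1$ if $0\in S$ and $s>2N$, and let $\chi(S)=0$ otherwise. Set $v(t,\emptyset)=0$, and for $S\neq\emptyset$ set
$$v(t,S)=\begin{cases}2+2\chi(S)&t\text{ high},\\ 2+\chi(S)+\beta_x(S)&t\text{ low}.\end{cases}$$

**Lipschitz instance.** Set $v(t,S)=\beta_x(S)$ for every type. Only keys and the empty set may be allocated.

### 6.2 Main Result

**Theorem 6.1.** *Assume one-way functions exist, and let $\varepsilon\in(0,1]$ have $\mathrm{poly}(\lambda)$ bits. The three valuations above are polynomial-time computable and are over independent items. The first is monotone submodular and the second is monotone subadditive. With $\Delta=\varepsilon'/\varepsilon+\varepsilon'/2+o(1)$, the following bounds hold for IR mechanisms.*

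| Instance | Largest value | A polynomial-time ε-IC mechanism earns | Every efficient $\varepsilon'$-IC mechanism earns at most |
|---|---|---|---|
| Submodular | $4\Gamma$ | $3\Gamma+1-\varepsilon$ | $3\Gamma+\Delta$ |
| Subadditive | $4$ | $(7-\varepsilon)/2$ | $3+\Delta$ |
| Lipschitz | at most $1$ | $1-\varepsilon$ | $\Delta$ |

**Corollary 6.2.** *Assume one-way functions exist, and normalize values to $[0,1]$. Fix constants $C,c>0$. No ε-BIC-to-BIC reduction runs in expected time polynomial in the instance size and $1/\varepsilon$ and has loss at most $C(nm)^C\varepsilon^c$. This holds for one buyer who can be sold any bundle, whether she is additive with correlated values, submodular over i.i.d. items, or subadditive over i.i.d. items.*

*Proof.* After normalization, Theorem 5.1 with $B=15$ and Theorem 6.1 give gaps of $\Omega(1/m^2)$ for all small ε. Choose $\varepsilon=1/\mathrm{poly}(m)$ so that the promised loss is less than half the gap. The reduction then implements an efficient IR and IC mechanism that violates the corresponding theorem. ∎

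## 7 General Lipschitz Valuations: A Characterization

We begin with the black-box model. The reduction knows the valuation function and the prior, but learns about feasibility only by querying $\mathcal M'$.

**Theorem 7.1.** *Let $\varepsilon\in(0,1)$. There is a single-buyer instance with $t$ uniform on $\{0,1\}^m$ and values in $[0,1]$ for which the following holds. Suppose a black-box reduction turns every IR and ε-IC mechanism into an IR and $\varepsilon'$-IC one, using at most $Q$ expected queries on each report. Then, for some outcome space and some input mechanism with revenue $1-\varepsilon$, its output earns at most*
$$\frac{\varepsilon'}{\varepsilon}+\frac{8(Q+1)}{\varepsilon 2^m}.$$

A *circuit instance* has type spaces $\{0,1\}^m$. It provides circuits that sample each $D_k$, evaluate each $v_k\in[0,1]$, and run an IR and ε-BIC mechanism $\mathcal M'$ with payments in $[0,1]$.

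**Theorem 7.2.** *The following are equivalent.*

1. *NP = RP.*
2. *Some reduction for circuit instances runs in time polynomial in the instance size, $1/\varepsilon$ and a parameter $b$, is $2^{-b}$-BIC, and has loss $O(n\sqrt\varepsilon)$.*
3. *For some fixed $\varepsilon\in(0,1/4]$, some polynomial-time reduction for single-buyer circuit instances with uniform types is $(\varepsilon/4)$-IC and has loss at most $1/4$.*

*If P = NP, the reduction in (2) can be made exactly BIC.*

The reduction in (2) places the real bidders in a simulated market. Let $J$ be a power of two with
$$J\ge n,\qquad J\ge C\varepsilon^{-2}\big(m+\log(n/\varepsilon)\big),$$
for a large constant $C$. Fix distinct $\gamma_1,\dots,\gamma_n\in\mathbb F_J$.

A *slot* is a pair $(k,a)\in[n]\times\mathbb F_J$. A *line* is a set of slots $\{(k,\alpha+\gamma_k\alpha'):k\in[n]\}$, indexed by $(\alpha,\alpha')\in\mathbb F_J^2$. Each slot lies on $J$ lines, and two lines share at most one slot. We may assume $\varepsilon\le1/4$, since otherwise selling nothing suffices. Fix a rational $\eta\in[\sqrt\varepsilon,2\sqrt\varepsilon]$.

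> **Algorithm 1: Simulated market**
>
> 1. Draw $J$ reference type profiles, each with coins for $\mathcal M'$. Let $\hat U_k(t)$ be the average utility of type $t$ from reporting truthfully against these profiles. This function is evaluated on demand.
> 2. Draw coins for $\mathcal M'$ for every line.
> 3. Place the real reports on a uniformly random line $e^*$. Fill each remaining slot $(k,a)$ with a fresh sample from $D_k$. Call the resulting types $t_{ka}$.
> 4. An *assignment* gives each slot a surrogate type and declares the slot active or inactive. On each line, run $\mathcal M'$ on all of its surrogates with that line's coins. Let $\bar v_{ka}(t)$ and $\bar p_{ka}$ be the value of type $t$ and the payment at slot $(k,a)$, averaged over its $J$ lines.
> 5. Call an assignment *admissible* if every active slot satisfies
> $$\bar v_{ka}(t)-\bar p_{ka}\le\hat U_k(t)+3\varepsilon\quad\text{for all }t\in\{0,1\}^m.$$
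> 6. Set $W_{ka}=\bar v_{ka}(t_{ka})-(1-\eta)\bar p_{ka}$ for active slots and $W_{ka}=0$ for inactive slots. Choose the lexicographically first admissible assignment maximizing $\sum W_{ka}$.
> 7. A real bidder in an active slot receives her outcome on $e^*$ and pays $1-\eta$ times her payment there. One in an inactive slot receives $\perp$. Every real bidder also pays her slot's Clarke payment: the maximum total $W$ of the other slots over admissible assignments, minus their total under the chosen one.

## A Analysis: One Additive Buyer

### A.1 Proof of Parts 1 and 2

**Claim 1.** *A level-$\ell$ type obtains utility at most $H_\ell/12$ from any report to $\mathcal M'$.*

*Proof.* Let the report have level $\ell'$.

If $\ell'\ge\ell$, the bundle has at most $qL_\ell/3$ items, each worth at most $H_\ell/(qL_\ell)$. Its value is at most $H_\ell/3$, and its price is at least $H_\ell/4$.

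If $\ell'<\ell$, the bundle contains at most one block on each shelf, and that block's string lies in $C_{\ell'}$. The buyer's strings lie in sets $C_a$ with $a\ge\ell$, which are disjoint from $C_{\ell'}$. So the bundle contains at most a $1/12$ fraction of each block she likes. Its value is at most $H_\ell/12$, and its price is nonnegative. ∎

Truthful reporting gives utility $H_\ell/3-\varepsilon-H_\ell/4=H_\ell/12-\varepsilon\ge0$. Hence $\mathcal M'$ is IR and ε-IC.

Level $\ell<B$ has probability $2^{-\ell}$, and level $B$ has probability $2^{1-B}$. Thus $\mathbb E H_\ell=(B+1)/2$ and $\mathrm{Rev}(\mathcal M')=(B+1)/8$.

For Part 2, sell the twin blocks at the same price. The type determines them, as the unmarked blocks whose strings lie in $C_\ell$. The proof of Claim 1 applies unchanged, and truthful reporting now gives exactly $H_\ell/12$. ∎

### A.2 Proof of Part 3

Fix an efficient, IR and $\varepsilon'$-IC mechanism. Draw a seed and run the mechanism on $t_\ell$. Let $a_\ell$, $b_\ell$ and $d_\ell$ be the expected fractions of the marked, twin and decoy items that it allocates. Let $V_\ell$ and $R_\ell$ be the buyer's expected value and payment.

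**Step 1. Incentives tie marked blocks to twins.**

**Claim 2.** $a_\ell\le b_\ell+\varepsilon'/\varepsilon$.

*Proof.* In the seed, exchange the shelf and string of each marked position $j$ with those of position $j+L_\ell/3$. Both positions have label $\ell$, so the distribution of the seed is unchanged.

Let $\bar t_\ell$ be the new level-$\ell$ type. Compared with $t_\ell$, it values the marked items of $t_\ell$ by a total of ε more, and the twin items by a total of ε less. Both changes are spread evenly. Lemma 4.1 gives $\varepsilon(a_\ell-b_\ell)\le\varepsilon'$. ∎

**Step 2. Efficiency ties twins to decoys.**

**Claim 3.** $\nu:=\max_\ell|b_\ell-d_\ell|$ *is negligible.*

*Proof.* Fix $c$, and let $\ell$ attain the maximum. Each level has probability at least $1/\lambda$. By truncation, some polynomial-size circuit agrees with the allocation on $t_\ell$ except with probability $\lambda^{-c}$.

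Consider the following test on strings $z_1,\dots,z_{L_\ell}$.

1. Set $c_j=z_j\oplus\rho_a$, where $a$ is the label of position $j$.
2. Draw $\sigma$ and form the level-$\ell$ value vector.
3. Run the circuit on this vector.
4. Output the fraction of twin items allocated minus the fraction of decoy items allocated.

If the $z_j$ are independent outputs of $\mathsf G$, the expected output is within $2\lambda^{-c}$ of $b_\ell-d_\ell$.

If the $z_j$ are uniform, then so are the $c_j$. Exchanging the twin positions with the decoy positions now preserves the distribution of shelves and strings. It leaves the value vector unchanged and negates the output. So the expected output is zero.

The output lies in $[-1,1]$, so Fact 4.2 shows that the two expectations differ negligibly. Since $c$ was arbitrary, the claim follows. ∎

Together, Claims 2 and 3 give
$$V_\ell\le H_\ell\,\frac{a_\ell+b_\ell+d_\ell}{3}\le H_\ell\Big(d_\ell+\nu+\frac{\varepsilon'}{3\varepsilon}\Big).\tag{1}$$

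**Step 3. Decoys create rents.** For $\ell\ge2$, type $t_\ell$ can report the type $t_{\ell-1}$ of the same seed. The items she likes are exactly the decoy items of $t_{\ell-1}$. Each is worth at least $(H_\ell-3\varepsilon)/(qL_\ell)$ to her. Averaging her incentive constraint over seeds gives
$$V_\ell-R_\ell\ge H_\ell d_{\ell-1}-3\varepsilon-R_{\ell-1}-\varepsilon'.\tag{2}$$
With $d_0=R_0=0$, inequality (2) also holds for $\ell=1$, by IR.

**Step 4. Summing over levels.** Combining (1) and (2),
$$\frac{R_\ell-R_{\ell-1}}{H_\ell}\le d_\ell-d_{\ell-1}+\nu+\frac{\varepsilon'}{3\varepsilon}+\frac{3\varepsilon+\varepsilon'}{H_\ell}.$$
Since $\Pr[\text{level}\ge\ell]=1/H_\ell$, the left sides sum to the revenue. On the right, the $d_\ell$ telescope to $d_B\le1$, and $\sum_\ell1/H_\ell\le2$. Using $\varepsilon'\le\varepsilon$, the revenue is at most
$$1+B\nu+\frac{B\varepsilon'}{3\varepsilon}+8\varepsilon.$$
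Finally, $B\nu=o(1)$. This proves Theorem 5.1. ∎

## B Analysis: Independent Items

### B.1 The Valuations

The valuations depend on the bit of item 0 only when $0\in S$. They depend on $x$ only when $S$ is a key, and every key contains the core. So they are over independent items. They are polynomial-time computable because a key $K(y)$ determines $y$.

**Submodularity.** The increments of $g$ are at least 4, and its second differences equal $-4$. Since $\beta_x\in[0,1]$, it changes a marginal value by at most 1 and a second difference by at most 2. So every item other than 0 has positive marginal value, and every pair of such items has negative second difference.

The marginal value of item 0 at a set $S\not\ni0$ is $2\Gamma$ for a high type. For a low type it is $2\Gamma-g(s)+\beta_x(S\cup\{0\})$. Both are nonnegative and non-increasing in $S$.

**Subadditivity.** Every nonempty set has value in $[2,4]$, which implies subadditivity. For monotonicity, note that $\beta_x\le1$ is supported on keys, and every proper superset of a key has $\chi=1$.

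### B.2 The Approximately Truthful Mechanisms

In the first two instances, sell $K(x)$ to a low type at her full value. Sell the grand bundle to a high type. A low type values every key at most ε more than her own, so she gains at most ε from another low report.

- **Submodular instance.** The low price is $2\Gamma+g(2N)+1-\varepsilon$. Set the high price to $4\Gamma-g(2N)+1-\varepsilon$. A high type gets utility $g(2N)-1+\varepsilon\ge0$ from every report. A low type values the grand bundle at $3\Gamma$, which is at most its price. The revenue is $3\Gamma+1-\varepsilon$.
- **Subadditive instance.** The low price is $3-\varepsilon$. Set the high price to 4. A high type values a key at 2, and a low type values the grand bundle at 3, so neither gains by imitating the other. The revenue is $(7-\varepsilon)/2$.
- **Lipschitz instance.** Sell $K(x)$ to every type at price $1-\varepsilon$.

### B.3 The Revenue Bounds

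Let $t$ be a random low type. In the Lipschitz instance, let $t$ be any random type.

**Claim 4.** *Every efficient $\varepsilon'$-IC mechanism has $\mathbb E\,\beta_x(\mathcal A(t))\le\varepsilon'/\varepsilon+o(1)$.*

*Proof.* Let $f$ be the probability that $\mathcal A(t)=K(y)$ for some $y\ne x$ with $F(y)=F(x)$. By truncation and Corollary 4.4, $f$ is negligible.

Let $\pi$ cyclically permute each fibre of $F$. It fixes only singleton fibres, which have total probability at most $2^{-\lambda}$. Form $\bar t$ from $t$ by replacing $x$ with $\pi(x)$. Then $\bar t$ has the same distribution as $t$.

When $\pi(x)\ne x$, the difference $v(\bar t,\cdot)-v(t,\cdot)$ equals ε on $K(x)$, equals $-\varepsilon$ on $K(\pi(x))$, and is zero elsewhere. Lemma 4.1 therefore gives
$$\Pr[\mathcal A(t)=K(x)]\le\varepsilon'/\varepsilon+f+2^{-\lambda}.$$
To finish, note that $\mathbb E\,\beta_x(\mathcal A(t))\le\Pr[\mathcal A(t)=K(x)]+f$. ∎

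In the Lipschitz instance, Claim 4 and IR give the bound.

For the other two instances, let $t^+$ be $t$ with the bit of item 0 set to 1. Let $v_{\max}$ be the largest value. The definitions give, for every $S$,
$$v(t,S)-\tfrac12v(t^+,S)\le\kappa+\beta_x(S),$$
where $(v_{\max},\kappa)=(4\Gamma,\Gamma)$ in the submodular instance and $(4,1)$ in the subadditive one.

Write $p$ for expected payments. Type $t^+$ can report $t$, and type $t$ has nonnegative utility. Hence
$$\mathbb E\,p(t^+)\le v_{\max}-\mathbb E\,v(t^+,\mathcal A(t))+\mathbb E\,p(t)+\varepsilon',\qquad \mathbb E\,p(t)\le\mathbb E\,v(t,\mathcal A(t)).$$
It follows that
$$\mathrm{Rev}=\tfrac12\mathbb E[p(t)+p(t^+)]\le\frac{v_{\max}}2+\kappa+\mathbb E\,\beta_x(\mathcal A(t))+\frac{\varepsilon'}2.$$
Claim 4 completes the proof of Theorem 6.1. ∎

## C Analysis: The Characterization

### C.1 Lower Bounds

Both lower bounds use the following calculation.

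**Lemma C.1.** *Let $t$ be uniform. Suppose each type has an outcome $h(t)$ and a set of outcomes $Y(t)$. She values the outcomes in $Y(t)$ at 1, values $h(t)$ at $1-\varepsilon$ if $h(t)\notin Y(t)$, and values everything else at zero.*

*Selling $h(t)$ at price $1-\varepsilon$ is IR and ε-IC. If some permutation $\pi$ of the types has $h(t)\in Y(\pi(t))$ for all $t$, then every IR and $\varepsilon'$-IC mechanism earns at most $(\varepsilon'+2f)/\varepsilon$, where $f=\Pr[\mathcal A(t)\in Y(t)]$.*

*Proof.* The first claim holds because values are at most 1.

For the second, let $a=\Pr[\mathcal A(t)=h(t)\notin Y(t)]$. The difference $v(\pi(t),\mathcal A(t))-v(t,\mathcal A(t))$ equals ε on this event. It is at least $-1$ when $\mathcal A(t)\in Y(t)$, and it is nonnegative otherwise. Lemma 4.1 gives $\varepsilon a\le\varepsilon'+f$. By IR, the revenue is at most $a+f\le(\varepsilon'+2f)/\varepsilon$. ∎

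*Proof of Theorem 7.1.* Type $t$ values a pair of strings $(y,z)$ at 1 if $z=t$, at $1-\varepsilon$ if $y=t\ne z$, and at zero otherwise. For a permutation $\pi$, let the feasible outcomes be $\perp$ and the pairs $(y,\pi(y))$.

Lemma C.1 applies with $h(t)=(t,\pi(t))$ and $Y(t)=\{(\pi^{-1}(t),t)\}$. A query to the mechanism that sells $h(t)$ amounts to one evaluation of $\pi$.

Choose $\pi$ uniformly, and count the reduction's output as one more query. Each of the first $2^{m-1}$ distinct queries hits $\pi^{-1}(t)$ with conditional probability at most $2^{1-m}$, given no earlier hit. By Markov's inequality, further queries occur with probability at most $(Q+1)2^{1-m}$. Hence $f\le4(Q+1)/2^m$ for some $\pi$. ∎

*Proof of (3) ⇒ (1) in Theorem 7.2.* Let $\varphi$ be a formula on $r$ variables. Types are pairs $(y,z)$ of $r$-bit strings, and outcomes are $r$-bit strings or $\perp$. Put
$$h(y,z)=y,\qquad Y(y,z)=\{o:\varphi(o\oplus z)\text{ is true}\}.$$
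Together with the mechanism from Lemma C.1, this is a circuit instance with revenue $1-\varepsilon\ge3/4$.

Suppose $w$ satisfies $\varphi$. Then $\pi(y,z)=(z\oplus w,\,y\oplus w)$ is an involution with $h(t)\in Y(\pi(t))$. The reduction's output earns at least $1/2$ and is $(\varepsilon/4)$-IC, so Lemma C.1 gives $f\ge\varepsilon/8$.

Thus running the reduction on a uniform type and testing $o\oplus z$ finds a satisfying assignment with constant probability. This puts SAT in RP. ∎

The implication (2) ⇒ (3) follows by taking ε to be a small constant and $2^{-b}\le\varepsilon/4$.

### C.2 Proof of BIC and IR

We analyze Algorithm 1. Fix bidder $k$, and suppose the others are truthful.

Condition on her slot, the types in all other slots, the reference sample, and all coins for $\mathcal M'$. The other real bidders are distributed exactly like the samples around them. So $e^*$ remains uniform among the $J$ lines through her slot. The chosen assignment does not otherwise depend on $e^*$.

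Her expected utility is therefore her slot's value $W$, evaluated at her true type, minus the Clarke payment. The set of admissible assignments does not depend on any report. She thus faces a VCG mechanism over a fixed range, and truthful reporting is optimal.

Deactivating a slot preserves admissibility and leaves every other slot's value unchanged. Hence truthful utility is nonnegative. It also follows that Clarke payments lie in $[0,1]$.

### C.3 Proof of Revenue Approximation

Let $u_k$ denote interim utility in $\mathcal M'$. The *identity assignment* activates every slot and uses $t_{ka}$ as its surrogate. Write $\bar v^\circ$ and $\bar p^\circ$ for its averages.

The lines through a slot are otherwise disjoint. So, given $t_{ka}$, the quantity $\bar v^\circ_{ka}(t)-\bar p^\circ_{ka}$ is an average of $J$ independent variables in $[-1,1]$ with mean $u_k(t,t_{ka})$.

By Hoeffding's inequality and a union bound, except with probability $4nJ2^me^{-J\varepsilon^2/2}\le\varepsilon$, all $k,a,t$ satisfy
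$$|\hat U_k(t)-u_k(t,t)|\le\varepsilon,\qquad|\bar v^\circ_{ka}(t)-\bar p^\circ_{ka}-u_k(t,t_{ka})|\le\varepsilon.$$

On this event, the identity assignment is admissible because $\mathcal M'$ is ε-BIC. Each of its slots has
$$W_{ka}\ge\hat U_k(t_{ka})-2\varepsilon+\eta\bar p^\circ_{ka}.$$
In the chosen assignment, admissibility shows that each active slot has
$$W_{ka}\le\hat U_k(t_{ka})+3\varepsilon+\eta\bar p_{ka}.$$
Each inactive slot has $W_{ka}=0\le\hat U_k(t_{ka})+\varepsilon$, because $\mathcal M'$ is IR. Optimality of the chosen assignment now gives
$$\sum_{\text{active }(k,a)}\bar p_{ka}\ge\sum_{(k,a)}\bar p^\circ_{ka}-\frac{5\varepsilon nJ}{\eta}.$$

Under truthful reports, $e^*$ is uniform and independent of the market. Also, $\mathbb E\sum\bar p^\circ_{ka}=J\cdot\mathrm{Rev}(\mathcal M')$. Since all payments are nonnegative, the revenue is at least
$$(1-\eta)\Big(\mathrm{Rev}(\mathcal M')-\frac{5\varepsilon n}{\eta}-\varepsilon n\Big)\ge\mathrm{Rev}(\mathcal M')-O(n\sqrt\varepsilon).$$

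### C.4 Running Time

An assignment has polynomial length, its objective value is computable in polynomial time, and admissibility is a coNP condition. Binary search with a $\Sigma_2^p$ oracle therefore finds the chosen assignment and the Clarke payments. If P = NP, Algorithm 1 runs in polynomial time and is exactly BIC.

If NP = RP, the polynomial hierarchy is contained in BPP [Zac88]. Assume without loss of generality that $2^{-b}\le\varepsilon$. Simulate the oracle with total error probability at most $2^{-b}/12$ on every input, and clip each payment to $[0,2]$. The outcome is feasible even after an error, because it comes from running $\mathcal M'$ and giving some bidders $\perp$.

Realized utilities lie in $[-2,1]$, so each interim utility moves by at most $2^{-b}/4$. A fixed rebate of $2^{-b}/4$ restores IR. The resulting mechanism is $2^{-b}$-BIC and loses a further $O(n\varepsilon)$.

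This proves (1) ⇒ (2) and completes the proof of Theorem 7.2. ∎
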